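# Policy Gradient with Monte Carlo Tree Learning: A Counterexample and a Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

PG-MCTL is a reinforcement learning algorithm for non-Markov decision processes that mixes a policy gradient (PG) policy with a Monte Carlo Tree Learning (MCTL) policy. The main theorem of Morimura, Ota, Abe, and Zhang states that its policy gradient converges to zero. We show that this theorem is false as stated, so it has no proof at full strength. In a three-step problem that meets all its hypotheses, the gradient norm converges almost surely to a positive number. We then add an ascent condition and prove the original conclusion for tree learning rates of order at most $1/n$, which include the original choice. The proof uses one supermartingale lemma and no differential equations. The ascent condition holds for tabular policies, and it holds for every smooth policy class once an entropy term is added to the returns.

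## 1 Introduction

Reinforcement learning (RL) often has to deal with rewards and observations that depend on the whole past. Policy gradient (PG) methods (Williams, 1992) and Monte Carlo tree search (Kocsis & Szepesvári, 2006) both apply to such history-based decision processes (HDPs), because both learn from sampled returns.

Morimura et al. (2024) combine the two in PG-MCTL, which mixes a parameterized policy $\pi^\theta$ with a softmax policy computed from tree statistics $\omega$. Their Theorem 1 asserts that the expected return $\Upsilon$ of the mixture satisfies $\nabla_\theta\Upsilon(\pi^{\theta_n,\omega_n})\to0$. Their proof approximates the iterates by ordinary differential equations (ODEs) on two timescales and obtains convergence to an internally chain transitive set. It then treats the slow ODE as gradient ascent on a bounded function.

This last step fails. The slow ODE follows a *partial* gradient, while the tree keeps readjusting to $\theta$. A softmax tree does not maximize the return, so its readjustment can cancel the gains of the PG updates forever.

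Consequently, this paper does not prove the published statement. It gives the following results instead.

- The statement is false for every mixing probability in $(0,1)$ and every positive inverse temperature, even with the learning rates its authors recommend (Theorem 1).
- With tree learning rates of order at most $1/n$ and an ascent condition, its conclusion has a short direct proof (Theorem 2). The condition is automatic in several settings (Proposition 2).
- For arbitrary smooth policy classes, guarantees can be recovered by changing the returns (Corollary 1) or by taking larger PG steps (Proposition 3).

Section 2 recalls the algorithm and the published claim. Section 3 states our results, Section 4 relates them to earlier work, and Section 5 concludes. Appendix A contains the proofs, which use no result of Morimura et al. (2024).

## 2 Preliminaries

Section 2.1 fixes the problem setting. Sections 2.2 and 2.3 describe the two updates of PG-MCTL, and Section 2.4 states the claim under study.

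### 2.1 Problem setting of RL in HDP

The observation set and the action set $\mathcal A$ are finite, and an episode has steps $t=0,\dots,T$. Let $\mathcal H_t$ be the set of histories $h_t=[o_0,a_0,\dots,o_t]$ that have positive probability under the uniform policy, and let $\mathcal H\triangleq\bigcup_t\mathcal H_t$. We call $t$ the depth of $h_t$. The environment consists of an initial law $p_{\rm ini}(h)$, transition probabilities $p_{\rm h}(h'|h,a)$, and rewards $f_{\rm r}(h,a)$. The return from step $t$ is $g_t\triangleq\sum_{j=t}^Tf_{\rm r}(h_j,a_j)$, and the objective is $\Upsilon(\pi)\triangleq\mathbb E^\pi[g_0]$.

### 2.2 Policy gradient

Fix $\beta\ge0$ and a mixing probability $\lambda\in(0,1]$. We omit $\lambda=0$, which is plain REINFORCE. For $\theta\in\mathbb R^d$ and a table of scores $y\in\mathbb R^{\mathcal H\times\mathcal A}$, define
$$
\sigma^y(a|h)\propto e^{\beta y(h,a)},\qquad \mu^{\theta,y}\triangleq(1-\lambda)\pi^\theta+\lambda\sigma^y .
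$$
Episode $n\ge1$ is played with $\mu_n\triangleq\mu^{\theta_n,y_n}$, where the tree supplies $y_n$. With a baseline $b:\mathcal H\to\mathbb R$, the PG update is
$$
\theta_{n+1}=\theta_n+\alpha_n\sum_{t=0}^T\frac{(1-\lambda)\nabla\pi^{\theta_n}(a_t|h_t)}{\mu_n(a_t|h_t)}\,\big(g_t-b(h_t)\big).\tag{1}
$$

Under $\mu^{\theta,y}$, let $P^{\theta,y}(h)$ be the probability of visiting $h$, and let $Q^{\theta,y}(h,a)\triangleq\mathbb E[g_t\mid h_t=h,a_t=a]$. Since $\sum_a\nabla\pi^\theta(a|h)=0$, the sum in Eq. (1) has conditional mean $D_n\triangleq k(\theta_n,y_n)$, where
$$
k(\theta,y)\triangleq(1-\lambda)\sum_{h,a}P^{\theta,y}(h)\,Q^{\theta,y}(h,a)\,\nabla\pi^\theta(a|h).\tag{2}
$$
By the product rule, $k(\theta,y)=\nabla_\theta\Upsilon(\mu^{\theta,y})$, with $y$ held fixed.

### 2.3 Monte Carlo tree learning

The tree state $\omega_n=(u_n,q_n)$ consists of inverse visit counts and return estimates, starting from $u_1=1$ and $q_1=0$. For a constant $C\ge0$, the scores are
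$$
y_n\triangleq q_n+B_n,\qquad B_n(h,a)\triangleq C\sqrt{u_n(h,a)\log\textstyle\sum_{a'}1/u_n(h,a')} .
$$
The tree-inclusion probability is $p_n(h)\triangleq1$ at depth zero and $p_n([h,a,o])\triangleq\min\{1/u_n(h,a)-1,\,1\}$ elsewhere. For a constant $M>0$, each visited pair $(h_t,a_t)$ is updated by
$$
u_{n+1}=u_n-\gamma_n\frac{u_n}{1+u_n},\qquad q_{n+1}=q_n+\gamma_n(g_t-q_n),\qquad \gamma_n\triangleq\min\{p_nu_n,\,M\eta_n\}.\tag{3}
$$
All other entries are unchanged. In the notation of Morimura et al. (2024), $\gamma_n=\eta_n\bar\kappa_{n,t}$, $\mu_n=\pi^{\theta_n,\omega_n}$, and $D_n=\nabla_\theta\Upsilon(\pi^{\theta_n,\omega_n})$.

### 2.4 The published claim

The original theorem has the following hypotheses.

**Assumption 1.** The iterates $\theta_n$ lie in a compact set $\Theta$. On an open set containing $\Theta$, the policy $\pi^\theta$ has bounded first and second partial derivatives.

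**Assumption 2.** The learning rates are positive numbers with $\sum\alpha_n=\sum\eta_n=\infty$, $\sum(\alpha_n^2+\eta_n^2)<\infty$, and $\alpha_n/\eta_n\to0$.

**Claim** (Morimura et al., 2024, Theorem 1). *Under Assumptions 1 and 2, $D_n\to0$.*

## 3 Convergence of policy gradient guided by MCTL

Section 3.1 identifies the direction that the PG update follows in the long run. Section 3.2 uses it to refute the Claim, and Section 3.3 gives the corrected theorem. Section 3.4 describes two implementations with guarantees for general policy classes.

### 3.1 General approach

Morimura et al. introduce the tree update with $\eta_n=1/n$ and suggest $\alpha_n=1/(1+n\log n)$. We allow a little more.

**Assumption 3.** $\eta_n=O(1/n)$.

At depth $t$, the value $Q^{\theta,y}$ depends on $y$ only through entries of depth greater than $t$. Hence the equation $y=Q^{\theta,y}$ has a unique solution $\varphi(\theta)$, computed backward from depth $T$. Define
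$$
v(\theta)\triangleq k(\theta,\varphi(\theta)).
$$

**Proposition 1.** *Under Assumptions 1–3, almost surely $y_n-\varphi(\theta_n)\to0$ and $D_n-v(\theta_n)\to0$.*

The Claim therefore depends on the field $v$. Let $S^y(h)$ be the Shannon entropy of $\sigma^y(\cdot|h)$, and let a bar denote evaluation at $y=\varphi(\theta)$, so that barred quantities are functions of $\theta$ alone. For $\beta>0$, Appendix A.5 shows that
$$
v=\nabla\big[\Upsilon(\bar\mu)\big]+\frac\lambda\beta\sum_h\bar P(h)\,\nabla\bar S(h).\tag{4}
$$
The second term need not be a gradient. This is the obstruction that the original proof overlooks.

### 3.2 Counterexample

**Theorem 1.** *Let $\lambda\in(0,1)$ and $\beta>0$. There are an HDP with two observations, two actions, and $T=2$, and a smooth policy class indexed by $\theta\in\mathbb R^2$, with the following property. Take any $C\ge0$, $M>0$, and baseline $b$, any learning rates satisfying Assumptions 2 and 3, and any $\theta_1$ with $\|\theta_1\|\ge1$. Then Assumption 1 holds with $\Theta$ a closed disc, and*
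$$
\lim_{n\to\infty}\big\|\nabla_\theta\Upsilon(\pi^{\theta_n,\omega_n})\big\|>0\qquad\text{almost surely}.
$$

In this example the iterates move in a region where the orbits of $v$ are circles. A periodic orbit is internally chain transitive, so convergence to such a set does not imply stationarity. All probabilities of $\pi^\theta$ lie in $[0.1,0.9]$. The iterates never leave $\Theta$, so adding a projection would change nothing.

### 3.3 Convergence analysis

The missing hypothesis is that $v$ ascends some function. Call a function *regular* if it has a locally Lipschitz gradient on an open set containing $\Theta$.

**Assumption 4.** There are a regular function $\Phi$ and a constant $c_0>0$ such that, on $\Theta$,
$$
\langle\nabla\Phi,v\rangle\ge c_0\big(\|\nabla\Phi\|^2+\|v\|^2\big).
$$

In particular, Assumption 4 holds if $v$ is a gradient, as the original argument implicitly supposes.

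**Theorem 2.** *Under Assumptions 1–4, $\nabla_\theta\Upsilon(\pi^{\theta_n,\omega_n})\to0$ almost surely.*

The proof shows that a weighted squared error of $q_n$, minus $\Phi(\theta_n)$, is a supermartingale up to summable terms. By Theorem 1, Assumption 4 cannot be deleted. It does, however, come for free in the following cases.

**Proposition 2.** *Under Assumption 1, each of the following implies Assumption 4:*

1. *The policy is tabular: $\theta=(\theta_h)_{h\in\mathcal H}$, and $\pi^\theta(\cdot|h)$ depends only on the block $\theta_h$.*
2. *$T\le1$.*
3. *$d=1$.*
4. *$\beta=0$.*

Thus, under Assumption 3, the horizon and the parameter dimension in Theorem 1 are both as small as possible.

### 3.4 Implementation

Eq. (4) suggests rewarding the entropy of the tree policy. For $\tau\ge0$, replace the return in both Eqs. (1) and (3) by
$$
g_t\triangleq\sum_{j=t}^Tf_{\rm r}(h_j,a_j)+\tau\sum_{j=t+1}^TS^{y}(h_j),\tag{5}
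$$
where $y$ is the current score table. The mean PG direction is then the $\theta$-gradient of
$$
\Upsilon_\tau(\theta,y)\triangleq\Upsilon(\mu^{\theta,y})+\tau\sum_hP^{\theta,y}(h)S^y(h).
$$
The choice $\tau=\lambda/\beta$ removes the obstruction for every HDP and every policy class.

**Corollary 1.** *Let $\beta>0$, use Eq. (5) with $\tau=\lambda/\beta$, and let Assumptions 1–3 hold. Put $L\triangleq\max_{\theta\in\Theta,\,h}\sum_a\|\nabla\pi^\theta(a|h)\|$. Then, almost surely, $\nabla_\theta\Upsilon_\tau(\theta_n,y_n)\to0$ and*
$$
\limsup_{n\to\infty}\big\|\nabla_\theta\Upsilon(\pi^{\theta_n,\omega_n})\big\|\le\frac{\lambda(1-\lambda)}{2\beta}\,L\,T(T+1)\log|\mathcal A| .
$$

Alternatively, one can keep the original returns and let the PG steps outpace the tree. The next result uses only the hypotheses of the Claim.

**Proposition 3.** *Under Assumptions 1 and 2, there is a constant $K$ such that, for all $n$,*
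$$
\mathbb E\sum_{j=1}^n\alpha_j\|D_j\|^2\le K\log(n+1).
$$
*In particular, if $\sum_{j\le n}\alpha_j/\log n\to\infty$, then $\liminf_n\|D_n\|=0$ almost surely.*

For example, this applies to $\alpha_n=n^{-2/3}$ and $\eta_n=n^{-3/5}$.

## 4 Related work

The algorithm and the idea that the tree tracks an equilibrium $\varphi(\theta)$ are due to Morimura et al. (2024), whose analysis builds on Borkar (2008). We know of no other proof of the Claim and no earlier refutation. Kar et al. (2026) prove that gradients vanish for a different non-Markov PG method, in which all learned components follow the gradient of one objective.

The tools behind Theorem 2 are established. Chen et al. (2021), among others, use an objective plus a squared tracking error as a Lyapunov function. Vidyasagar (2026) analyzes two-timescale iterations through the theorem of Robbins & Siegmund (1971), assuming a globally exponentially stable slow system. Assumption 4 is a gradient-relatedness condition of the kind used by Bertsekas & Tsitsiklis (2000), and the final passage from a summable series to a limit is standard. The parts specific to PG-MCTL are the control of the exploration bonus and the analysis of $v$. Proposition 3 bounds the total variation of a drifting objective, in the spirit of Besbes et al. (2015).

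Other RL updates fail for related reasons. Nota & Thomas (2020) show that a common discounted PG direction is not a gradient. Asadi & Littman (2017) exhibit unstable behavior of Boltzmann policies and propose a log-sum-exp operator instead. Oliviers & Vinnicombe (2026) give counterexamples for Monte Carlo control that rely on uneven update frequencies. In our example, each PG step is unbiased and the tree estimates are asymptotically exact, so the failure comes from their interaction.

The link between softmax policies and entropy rewards behind Corollary 1 is familiar from maximum-entropy RL (Haarnoja et al., 2017). To keep the iterates bounded in Theorem 1, we use the fact that the gradient of a scale-invariant function is orthogonal to the parameter, as in Salimans & Kingma (2016).

## 5 Conclusion

The published convergence theorem for PG-MCTL fails because a softmax tree can make the limiting PG direction rotate. With an ascent condition and $\eta_n=O(1/n)$, its conclusion follows from a short supermartingale argument. The condition holds for tabular policies, and an entropy term enforces it in general, for a regularized objective.

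Our counterexample uses a specially designed parameterization, and it does not bear on the published experiments. It remains open whether such cycles occur with common neural policies, and when the lower limit in Proposition 3 is a limit.

## A Proofs

### A.1 Preliminaries

Write $\mathbb E_n$ for expectation given the episodes before $n$, and $\Delta X_n\triangleq X_{n+1}-X_n$. The symbols $c$ and $K$ denote positive deterministic constants that may change between occurrences. *Eventually* means almost surely for all $n$ beyond a random index. We abbreviate $P_n\triangleq P^{\theta_n,y_n}$, $Q_n\triangleq Q^{\theta_n,y_n}$, and $v_n\triangleq v(\theta_n)$.

To cover Corollary 1 at the same time, Appendices A.1, A.2, and A.4 allow the return of Eq. (5) with any $\tau\ge0$. The quantities $Q$, $k$, $D_n$, $\varphi$, and $v$ are then defined from that return. The original algorithm is the case $\tau=0$.

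We use one classical result.

**Lemma 1** (Robbins & Siegmund, 1971). *Let $X_n,Y_n,R_n\ge0$ be adapted, with $X_n$ integrable and $\sum R_n<\infty$ almost surely. Suppose that eventually $\mathbb E_n\Delta X_n\le R_n-Y_n$. Then, almost surely, $X_n$ has a finite limit and $\sum Y_n<\infty$.*

The usual statement requires the inequality for every $n$. Our form follows by applying it with $(\mathbb E_n\Delta X_n+Y_n)^+$ in place of $R_n$.

By compactness, a regular function $F$ is Lipschitz on $\Theta$ and satisfies
$$
|F(\theta')-F(\theta)-\langle\nabla F(\theta),\theta'-\theta\rangle|\le K\|\theta'-\theta\|^2,\qquad\theta,\theta'\in\Theta.\tag{6}
$$
For nearby points this is Taylor's bound, and for distant points it follows from boundedness. Both $P^{\theta,y}$ and $Q^{\theta,y}$ are smooth functions of the tables $\pi^\theta$ and $y$. By backward induction, the entries of $\varphi$ are regular, and so $v$ is locally Lipschitz.

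Let $G$ bound all returns in absolute value, and let $\Lambda_n\triangleq\sum_{j<n}\eta_j$. In Eq. (3) we have $0\le\gamma_n\le u_n\le1$, so a visited pair satisfies
$$
\frac{u_n}{1+\gamma_n}\le u_{n+1}\le u_n\Big(1-\frac{\gamma_n}2\Big).\tag{7}
$$
Since $\gamma_n\le\min\{u_n,M\eta_n\}$ and $q_{n+1}$ is a convex combination of $q_n$ and a return, induction gives
$$
1\le1/u_n\le\min\{n,e^{M\Lambda_n}\},\qquad|q_n|\le G.\tag{8}
$$

**Lemma 2.** *Under Assumptions 1–3, eventually $P_n(h)\mu_n(a|h)\ge c$ and $\gamma_n(h,a)\ge c\eta_n$ for all $(h,a)$. Moreover, almost surely $B_n\to0$ and $\sum\eta_n\|B_n\|^2<\infty$.*

**Proof.** We use induction on depth. Suppose that eventually $P_n(h)\ge c$ and $p_n(h)=1$, as is the case at depth zero. By Eq. (8) and Assumption 3, eventually $\gamma_n(h,a)\ge\min\{1/n,M\eta_n\}\ge c\eta_n$.

Put $U_n\triangleq\sum_au_n(h,a)$. An action with the largest $u_n(h,a)$ also has the largest bonus, so at $h$ it is chosen with probability at least $\lambda e^{-2\beta G}/|\mathcal A|$. Its entry is at least $U_n/|\mathcal A|$, and no entry ever increases. Eq. (7) therefore gives, eventually,
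$$
\mathbb E_nU_{n+1}\le(1-c\eta_n)U_n\le e^{-c\eta_n}U_n.
$$
By Lemma 1, $e^{c\Lambda_n}U_n$ is almost surely bounded. With Eq. (8), this yields, almost surely,
$$
B_n(h,a)^2\le C^2U_n\big(\log|\mathcal A|+M\Lambda_n\big)=O(e^{-c\Lambda_n/2}).
$$
The right side tends to zero. Also $\sum\eta_ne^{-c\Lambda_n/2}<\infty$, by comparison with $\int_0^\infty e^{-cx/2}dx$.

In particular, eventually all bonuses at $h$ are at most $1$, and $U_n\le1/2$. The first fact gives $\mu_n(a|h)\ge\lambda e^{-\beta(2G+1)}/|\mathcal A|$ for every $a$. The second gives $p_n=1$ at the children of $h$. Hence the children satisfy the induction hypothesis. ∎

Define $e_n\triangleq q_n-\varphi(\theta_n)$ and $R_n\triangleq\eta_n\|B_n\|^2+\eta_n^2$. By Lemma 2, almost surely $R_n=o(\eta_n)$ and $\sum R_n<\infty$.

Lemma 2 also bounds the denominators in Eq. (1) from below. Thus, eventually, for every possible outcome of episode $n$ and any fixed regular $F$,
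$$
\|\Delta\theta_n\|\le K\alpha_n,\qquad\big|\mathbb E_n\Delta F(\theta_n)-\alpha_n\langle\nabla F(\theta_n),D_n\rangle\big|\le K\alpha_n^2,\tag{9}
$$
where the second bound uses Eq. (6). Finally, $y_n-\varphi(\theta_n)=e_n+B_n$, and $y_n$ eventually lies in a fixed bounded set. Since $P$ and $Q$ are smooth in $y$, eventually
$$
\|D_n-v_n\|\le K\big(\|e_n\|+\|B_n\|\big).\tag{10}
$$

**Lemma 3.** *Let Assumptions 1–3 hold, and put $z_{n,t}\triangleq\sum_{h\in\mathcal H_t,\,a}e_n(h,a)^2$. There is $N>1$ such that $Z_n\triangleq\sum_tN^tz_{n,t}$ eventually satisfies*
$$
\mathbb E_n\Delta Z_n\le-c\eta_nZ_n+K\frac{\alpha_n^2}{\eta_n}\|D_n\|^2+KR_n.\tag{11}
$$

**Proof.** All estimates below hold eventually. Fix a pair $(h,a)$ of depth $t$ and omit it from the notation. By Eq. (3), $\mathbb E_n\Delta e_n=-\kappa e_n+\delta$, where
$$
\kappa\triangleq P_n\mu_n\gamma_n\in[c\eta_n,M\eta_n],\qquad\delta\triangleq\kappa\big(Q_n-\varphi(\theta_n)\big)-\mathbb E_n\Delta\varphi(\theta_n).
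$$
Since $|\Delta e_n|\le K\eta_n$,
$$
\mathbb E_n\Delta(e_n^2)\le-2\kappa e_n^2+2e_n\delta+K\eta_n^2\le-\kappa e_n^2+\delta^2/\kappa+K\eta_n^2 .
$$
Recall that $\varphi(\theta)=Q^{\theta,\varphi(\theta)}$ and that $Q^{\theta,y}(h,a)$ involves only deeper scores. Together with Eq. (9), this gives
$$
|Q_n-\varphi(\theta_n)|^2\le K\Big(\|B_n\|^2+\sum_{j>t}z_{n,j}\Big),\qquad|\mathbb E_n\Delta\varphi(\theta_n)|\le K\big(\alpha_n\|D_n\|+\alpha_n^2\big).
$$
Summing over the pairs of depth $t$, we obtain
$$
\mathbb E_n\Delta z_{n,t}\le-c\eta_nz_{n,t}+K\eta_n\sum_{j>t}z_{n,j}+K\frac{\alpha_n^2}{\eta_n}\|D_n\|^2+KR_n .
$$
With these constants take $N=1+2K/c$, so that $K\sum_{t<j}N^t\le cN^j/2$. Multiplying by $N^t$ and summing over $t$ proves the lemma. ∎

### A.2 Proposition 1

**Proof.** Fix $\varepsilon>0$. The sequence $D_n$ is bounded by Eq. (2), so the last two terms of Eq. (11) are $o(\eta_n)$. Hence, eventually, $\mathbb E_n\Delta Z_n\le-c\eta_n(Z_n-\varepsilon)$. Since $e_n$ is bounded, eventually we also have $\mathbb E_n(\Delta Z_n)^2\le K\eta_n^2$. For $X_n\triangleq((Z_n-\varepsilon)^+)^2$, it follows that eventually
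$$
\mathbb E_n\Delta X_n\le2(Z_n-\varepsilon)^+\,\mathbb E_n\Delta Z_n+\mathbb E_n(\Delta Z_n)^2\le-2c\eta_nX_n+K\eta_n^2 .
$$
By Lemma 1, $X_n$ converges and $\sum\eta_nX_n<\infty$. As $\sum\eta_n=\infty$, the limit is zero. Taking $\varepsilon=1,\frac12,\frac13,\dots$ shows that $e_n\to0$ almost surely. Lemma 2 and Eq. (10) finish the proof. ∎

### A.3 Theorem 1

**Proof.** Here $\tau=0$. Put $\ell\triangleq1-\lambda$ and $\varsigma(r)\triangleq1/(1+e^{-\beta r})$.

*The environment.* The actions are $0$ and $1$. The first observation is $\mathsf A$ or $\mathsf B$, each with probability $1/2$, and it is repeated at every step. There are two ways to earn a reward.

- Under $\mathsf A$, playing $1$ at all three steps earns $1$ at the last step.
- Under $\mathsf B$, playing $1$ at the first step earns $8$.

All other rewards are zero. The relevant histories are $h_0=[\mathsf A]$, $h_1=[\mathsf A,1,\mathsf A]$, $h_2=[\mathsf A,1,\mathsf A,1,\mathsf A]$, and $h_*=[\mathsf B]$.

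*The policy.* For $\|\theta\|\ge1/2$, let $s$ be the polar angle of $\theta$, and set
$$
\pi^\theta(1|h_0)=x(s)\triangleq\tfrac12+\tfrac14\sin s,\qquad\pi^\theta(1|h_2)=\tfrac12+\tfrac14\cos s,\qquad\pi^\theta(1|h_*)=\tfrac12+\frac{F(s)}{8\ell}.
$$
The smooth periodic function $F$ is chosen below. At $h_1$ and all remaining histories, the policy is uniform. To extend it to $\mathbb R^2$, multiply the deviations from $1/2$ by a smooth cutoff with values in $[0,1]$ that vanishes near the origin and equals $1$ for $\|\theta\|\ge1/2$.

*The field $v$.* Let $\|\theta\|\ge1$. Action $0$ has value zero at all four relevant histories. Define
$$
\zeta(s)\triangleq\ell\big(\tfrac12+\tfrac14\cos s\big)+\lambda\varsigma(1),\qquad\psi(r)\triangleq\tfrac\ell2+\lambda\varsigma(r).
$$
Backward induction gives the following values.

| $h$ | $\varphi(\theta)(h,1)$ | $\bar\mu(1\mid h)$ |
|---|---|---|
| $h_2$ | $1$ | $\zeta$ |
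| $h_1$ | $\zeta$ | $\psi(\zeta)$ |
| $h_0$ | $\zeta\psi(\zeta)$ | $\ell x+\lambda\varsigma(\zeta\psi(\zeta))$ |

Only $h_0$, $h_2$, and $h_*$ contribute to Eq. (2). We obtain $v=\frac12(\xi+F')\nabla s$, where
$$
\xi(s)\triangleq\ell\,\zeta\psi(\zeta)\,x'+\big[\ell x+\lambda\varsigma(\zeta\psi(\zeta))\big]\psi(\zeta)\,\zeta' .
$$
This function does not depend on $F$. By the product rule,
$$
\xi=\big(\ell x\zeta\psi(\zeta)\big)'+\Big[\lambda\varsigma(\zeta\psi(\zeta))\psi(\zeta)-\tfrac\ell2\zeta\psi'(\zeta)\Big]\zeta'-\tfrac\ell4\sin s\;\zeta\psi'(\zeta)\,\zeta' .
$$
The first term is the derivative of a periodic function. The second is a function of $\zeta$ times $\zeta'$. Both integrate to zero over a period. Since $\zeta'=-\frac\ell4\sin s$, the mean of $\xi$ is
$$
m\triangleq\frac1{2\pi}\int_0^{2\pi}\xi\,ds=\frac{\ell^2}{32\pi}\int_0^{2\pi}\zeta\,\psi'(\zeta)\sin^2s\,ds>0,
$$
because $\zeta>0$ and $\psi'=\lambda\varsigma'>0$.

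Now choose $F(s)\triangleq\int_0^s(m-\xi(r))\,dr$, which is smooth and $2\pi$-periodic. The definition of $\xi$ gives $|\xi|\le\ell/2$. Hence $|F'|\le\ell$ and $|F|\le\pi\ell<3.2\,\ell$. All probabilities of $\pi^\theta$ therefore lie in $[0.1,0.9]$, and
$$
v(\theta)=\frac m2\nabla s,\qquad\|v(\theta)\|=\frac m{2\|\theta\|}.\tag{12}
$$

*The iterates.* Since $\mu_n\ge\ell/10$, whenever $\|\theta_n\|\ge1$ the update in Eq. (1) has the form $\Delta\theta_n=\alpha_nW_n\nabla s(\theta_n)$, with a scalar $|W_n|\le K$. The vector $\nabla s(\theta)$ is orthogonal to $\theta$ and has length $1/\|\theta\|$. By induction,
$$
1\le\|\theta_n\|^2\le\|\theta_{n+1}\|^2\le\|\theta_n\|^2+K^2\alpha_n^2 .
$$
Thus $\|\theta_n\|$ increases to a limit $\rho$, and all iterates lie in the disc of squared radius $\|\theta_1\|^2+K^2\sum\alpha_n^2$. The policy is smooth on $\mathbb R^2$, so Assumption 1 holds. Proposition 1 and Eq. (12) now give $\|D_n\|\to m/(2\rho)>0$ almost surely. ∎

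### A.4 Theorem 2

**Proof.** By Assumption 4, Young's inequality, and Eq. (10), eventually
$$
\langle\nabla\Phi(\theta_n),D_n\rangle\ge c_0\|v_n\|^2-\frac{\|D_n-v_n\|^2}{4c_0}\ge c\big(\|v_n\|^2+\|D_n\|^2\big)-K\big(Z_n+\|B_n\|^2\big).
$$
Let $X_n\triangleq Z_n+\max_\Theta\Phi-\Phi(\theta_n)\ge0$. Eqs. (9) and (11) give, eventually,
$$
\mathbb E_n\Delta X_n\le-c\alpha_n\|v_n\|^2-(c\eta_n-K\alpha_n)Z_n-\alpha_n\Big(c-K\frac{\alpha_n}{\eta_n}\Big)\|D_n\|^2+KR_n .
$$
The two middle terms are eventually nonpositive, since $\alpha_n/\eta_n\to0$. By Lemma 1, $\sum\alpha_n\|v_n\|^2<\infty$ almost surely.

Since $v$ is Lipschitz on $\Theta$, the bounded sequence $\|v_n\|$ eventually has increments of size at most $K\alpha_n$. Hence, eventually,
$$
\big|\Delta(\|v_n\|^3)\big|\le K\big(\alpha_n\|v_n\|^2+\alpha_n^2\big).
$$
The right side is summable, so $\|v_n\|$ converges. Its limit is zero because $\sum\alpha_n=\infty$. Proposition 1 gives $D_n\to0$. ∎

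### A.5 Proposition 2 and Corollary 1

We suppress the argument $\theta$ and define
$$
V(h)\triangleq\sum_a\bar\mu(a|h)\varphi(h,a),\qquad w(h)\triangleq(1-\lambda)\sum_a\varphi(h,a)\nabla\pi^\theta(a|h).
$$
The functions $V(h)$ and $\bar S(h)$ are regular, and $v=\sum_h\bar P(h)w(h)$. For the return of Eq. (5),
$$
\varphi(h,a)=f_{\rm r}(h,a)+\sum_{h'}p_{\rm h}(h'|h,a)\big(V(h')+\tau\bar S(h')\big),\tag{13}
$$
where the sum is empty at depth $T$.

Let $\beta>0$. The difference $\log\bar\sigma(a|h)-\beta\varphi(h,a)$ does not depend on $a$, and $\sum_a\nabla\bar\sigma(a|h)=0$. Therefore $\nabla\bar S(h)=-\beta\sum_a\varphi(h,a)\nabla\bar\sigma(a|h)$. Differentiating $V(h)$ now gives
$$
\nabla V(h)+\frac\lambda\beta\nabla\bar S(h)=w(h)+\sum_{a,h'}\bar\mu(a|h)\,p_{\rm h}(h'|h,a)\,\nabla\big(V(h')+\tau\bar S(h')\big).
$$
Multiply by $\bar P(h)$ and sum over $h$. The terms $\nabla V(h)$ of positive depth cancel, leaving
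$$
v=\nabla\sum_{h\in\mathcal H_0}p_{\rm ini}(h)\Big(V(h)+\frac\lambda\beta\bar S(h)\Big)+\Big(\frac\lambda\beta-\tau\Big)\sum_{h\notin\mathcal H_0}\bar P(h)\nabla\bar S(h).\tag{14}
$$
For $\tau=0$, this is Eq. (4).

**Proof of Proposition 2.** Here $\tau=0$. In cases 2–4, $v$ is the gradient of a regular function, so Assumption 4 holds with $c_0=1/2$. Indeed, if $\beta=0$, the tree policy is uniform and $v=\nabla[\Upsilon(\bar\mu)]$. If $d=1$, take an antiderivative of $v$. If $T\le1$ and $\beta>0$, the last sum in Eq. (14) vanishes, since $\bar S$ is constant at depth $T$.

In case 1, $\varphi(h,\cdot)$ depends only on the blocks of proper descendants of $h$. The vector $w(h)$ is supported on block $h$, and we identify it with that block. Then $\nabla_{\theta_h}V(h)=w(h)$, and block $h$ of $v$ equals $\bar P(h)w(h)$. Here $c\le\bar P(h)\le1$, because $\lambda>0$ and $\varphi$ is bounded.

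By Eq. (13), the value of a proper ancestor of $h$ depends on $\theta_h$ only through $V(h)$, with a derivative bounded in absolute value by some $K$. No other value depends on $\theta_h$. Take $N=1+2K$ and
$$
\Phi\triangleq\sum_tN^t\sum_{h\in\mathcal H_t}V(h).
$$
A history of depth $t$ has one ancestor at each smaller depth, and $K\sum_{j<t}N^j\le N^t/2$. Hence $\nabla_{\theta_h}\Phi=m_hw(h)$ with $\frac12\le m_h\le\frac32N^T$. In each block, $\nabla\Phi$ and $v$ are thus multiples of the same vector, with positive factors bounded above and away from zero. Assumption 4 follows. ∎

**Proof of Corollary 1.** For $\tau=\lambda/\beta$, Eq. (14) shows that $v$ is the gradient of a regular function. Appendix A.4 then gives $D_n\to0$ almost surely.

With $y$ fixed, $\Upsilon_\tau$ is the expected return for the reward $f_{\rm r}(h,a)+\tau S^y(h)$. Its action values differ from those of Eq. (5) by $\tau S^y(h)$, which does not depend on $a$ and so drops out of Eq. (2). Hence $D_n=\nabla_\theta\Upsilon_\tau(\theta_n,y_n)$.

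The entropy terms in Eq. (5) change an action value of depth $t$ by at most $\tau(T-t)\log|\mathcal A|$. Since $\sum_{h\in\mathcal H_t}P_n(h)=1$, Eq. (2) yields
$$
\big\|D_n-\nabla_\theta\Upsilon(\pi^{\theta_n,\omega_n})\big\|\le(1-\lambda)\,L\,\tau\log|\mathcal A|\sum_{t=0}^T(T-t),
$$
which gives the stated bound. ∎

### A.6 Proposition 3

**Proof.** Here $\tau=0$, and we do not use Assumption 3.

We first bound the total movement of the scores. By Eq. (7), a visited pair satisfies $|\Delta q_j|\le2G\gamma_j\le4G\,\Delta\log(1/u_j)$. By Eq. (8), each entry of $q$ therefore has total variation at most $4G\log(n+1)$ over the first $n$ updates. Each bonus is $C$ times the product of a nonincreasing factor in $[0,1]$ and a nondecreasing factor in $[0,\sqrt{\log(|\mathcal A|(n+1))}]$. Hence
$$
\sum_{j\le n}\|\Delta y_j\|\le K\log(n+1).\tag{15}
$$

Next, let $f(\theta)=\pi^\theta(a|h)$. For a small fixed $r>0$ and all $\theta\in\Theta$, Taylor's bound gives
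$$
0\le f\big(\theta-r\nabla f(\theta)\big)\le f(\theta)-\tfrac r2\|\nabla f(\theta)\|^2.
$$
This is Glaeser's inequality $\|\nabla f\|^2\le Kf$. Since $\mu_j\ge(1-\lambda)\pi^{\theta_j}$, it implies
$$
\mathbb E_j\|\Delta\theta_j\|^2\le K\alpha_j^2\sum_{h,a}\frac{(1-\lambda)^2\|\nabla\pi^{\theta_j}(a|h)\|^2}{\mu_j(a|h)}\le K\alpha_j^2 .
$$

The function $J(\theta,y)\triangleq\Upsilon(\mu^{\theta,y})$ is a polynomial in the probability tables $\pi^\theta$ and $\sigma^y$. It is therefore bounded and globally Lipschitz in $y$, and it satisfies Eq. (6) uniformly in $y$. Consequently,
$$
\mathbb E_j\,\Delta J(\theta_j,y_j)\ge\alpha_j\|D_j\|^2-K\alpha_j^2-K\,\mathbb E_j\|\Delta y_j\|.
$$
Taking expectations, summing over $j\le n$, and using Eq. (15) proves the first assertion.

Under the additional growth condition, the averages $\sum_{j\le n}\alpha_j\|D_j\|^2/\sum_{j\le n}\alpha_j$ tend to zero in mean. By Fatou's lemma, their lower limit is zero almost surely. Since $\sum\alpha_j=\infty$, this forces $\liminf_n\|D_n\|=0$. ∎
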